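# Slow convergence of steepest descent for quadratic vector optimization over the semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graña Drummond and Svaiter proved that their steepest descent method converges on $K$-convex, $K$-complete problems when its directions are scalarization compatible. We show that no rate for the iterates can be added to this theorem, even for a single homogeneous quadratic objective. We construct a $K$-convex quadratic map from $\mathbb R^6$ to the symmetric $3\times3$ matrices, ordered by the semidefinite cone, with the following property. For every positive sequence $e_k\to0$ there is a starting point from which the exact method (standard gauge, Armijo parameter at most $1/2$) converges to the unique efficient point with an error that is not $O(e_k)$.

A second family of quadratic maps, with values in the matrices of order $m\ge2$, is slow for every gauge. From an open set of starting points, all runs with scalarization compatible directions converge with an error that is eventually at least the reciprocal of the $(2m-3)$-fold iterated logarithm of $k$. For polyhedral cones, in contrast, convergence on $K$-convex homogeneous quadratic maps is always at least linear.

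*Keywords:* Vector optimization; Steepest descent; $K$-convexity; Semidefinite cone; Rate of convergence; Lower bounds

## 1. Introduction

In vector optimization, objective values are compared through a convex cone $K$. Graña Drummond and Svaiter [9] extended to this setting the multicriteria steepest descent method of Fliege and Svaiter [6]. Their method requires no weights, but it depends on a compact set generating the polar cone, which they describe as a gauge. Their main convergence theorem concerns $K$-convex objectives satisfying a completeness condition. It states that the whole sequence of iterates converges, provided that each direction is the negative gradient of a scalarization. The proof rests on quasi-Fejér convergence and gives no rate.

Several rates have been found since. For the nonnegative orthant we refer to Fliege, Vaz and Vicente [7] and to Tanabe, Fukuda and Yamashita [13]. For general cones, Chen, Tang and Yang [3] prove linear convergence of the iterates under strong $K$-convexity, and they study how to choose the gauge so as to accelerate the method. Under $K$-convexity and bounded level sets they obtain an $O(1/k)$ bound for a merit function which measures weak efficiency. The lower bounds of Sampaio [11] concern the orthant and a measure of stationarity. None of these results tells how fast the iterates, or their objective values, approach their limit when strong convexity fails.

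For arbitrary smooth objectives this question has an uninteresting answer, since a scalar convex function may be as flat as we please near its minimizer. For algebraic data one expects good behavior. Cauchy's method converges linearly on every positive semidefinite quadratic form, and the Łojasiewicz inequality gives a polynomial rate on every convex polynomial with a minimizer [2,8]. Semidefinite constraints do not change this picture in feasibility problems: Sturm's error bound [12] yields polynomial rates for projection methods [5,10]. The logarithmic error bounds treated by Liu and Lourenço [10] come from the exponential cone, which is not semialgebraic.

Our aim is to show that vector steepest descent behaves differently, already on homogeneous quadratic maps ordered by the semidefinite cone. We prove two lower bounds. The first is an iterated logarithm whose depth grows with the order of the matrices. It holds for every gauge, on an open set of starting points, and for all the exact and inexact directions covered by the theorem of [9]. The second concerns exact directions and the standard gauge. It says that, on one fixed quadratic map in six variables, every proposed rate is violated infinitely often from some starting point. In both examples the level sets are compact and the limit is the only efficient point. As far as we know, these are the first examples in which the method fails to have a polynomial rate on a $K$-convex problem with semialgebraic data.

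Two ingredients have known antecedents. Chains of variables, each bounded by a power of the preceding one, are familiar from ill-posed semidefinite systems [5,12]. Here the dynamics turns such polynomial gaps into exponential ones. The absence of a rate in our sense has been studied for sequences of linear operators in infinite dimension, under the name of almost arbitrarily slow convergence [4]. Our last step is a category argument of the kind behind the uniform boundedness principle.

The paper is organized as follows. Section 2 recalls the method. Section 3 shows that polyhedral cones give linear convergence on $K$-convex homogeneous quadratic maps. Section 4 proves the iterated logarithm bound, and Section 5 constructs the map with no rate. Section 6 contains some comments and open questions.

## 2. Basic definitions

Let $K$ be a closed convex pointed cone with nonempty interior in a Euclidean space $E$, and let $K^*$ be its positive polar cone. We write $a\preccurlyeq b$ if $b-a\in K$. Let $F:\mathbb R^n\to E$ be continuously differentiable. A point $x$ is *efficient* if $F(x')\preccurlyeq F(x)$ implies $F(x')=F(x)$. It is *$K$-critical* if no $v$ satisfies $JF(x)v\in-\operatorname{int}(K)$.

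A *gauge* is a compact set $C\subset K^*\setminus\{0\}$ whose convex hull $\widetilde C$ generates $K^*$. Then $0\notin\widetilde C$. Put $\varphi(a)=\max_{w\in C}\langle w,a\rangle$. The *$K$-steepest descent direction* $v_x$ is the minimizer of $\varphi(JF(x)v)+\frac12\|v\|^2$, and $\alpha_x$ is the minimum value. We use the following facts from [9, Lemma 3.3 and Section 5]:

- $-v_x$ is the element of least norm of $JF(x)^t\widetilde C$, and $\alpha_x=-\frac12\|v_x\|^2$;
- $v_x$ is continuous in $x$ and vanishes exactly at the $K$-critical points.

For $\sigma\in[0,1)$, a direction $v$ is *$\sigma$-approximate* at $x$ if $\varphi(JF(x)v)+\frac12\|v\|^2\le(1-\sigma)\alpha_x$, that is, if

$$\langle w,JF(x)v\rangle\le-\tfrac12\|v\|^2-\tfrac12(1-\sigma)\|v_x\|^2\quad\text{for all }w\in\widetilde C.\tag{1}$$

It is *scalarization compatible*, or *s-compatible*, if $v=-JF(x)^tw$ for some $w\in\widetilde C$. The exact direction $v_x$ has both properties, and it is the only $0$-approximate direction.

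**Algorithm 1** ([9, Algorithm 2]). Fix $\beta\in(0,1)$, $\sigma\in[0,1)$ and $x^0\in\mathbb R^n$. For $k=0,1,\dots$:

1. Stop if $x^k$ is $K$-critical.
2. Select a $\sigma$-approximate direction $v^k$ at $x^k$.
3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $F(x^k+tv^k)\preccurlyeq F(x^k)+\beta tJF(x^k)v^k$.
4. Put $x^{k+1}=x^k+t_kv^k$.

Theorem 6.3 of [9] asserts that $\{x^k\}$ converges to a $K$-critical point under three hypotheses: $F$ is $K$-convex, every $K$-decreasing sequence in $F(\mathbb R^n)$ has a lower bound in $F(\mathbb R^n)$ ($K$-completeness), and all the $v^k$ are s-compatible.

By a *quadratic map* we always mean a homogeneous one, so that $F(x+v)=F(x)+JF(x)v+F(v)$. Such a map is $K$-convex if and only if its values lie in $K$. In that case $F(0)\preccurlyeq F(x)$ for all $x$, so $K$-completeness is automatic.

**Lemma 2.1.** *Let $F$ be a $K$-convex quadratic map and let $L=\max_{\|v\|=1}\varphi(F(v))$. The stepsizes of Algorithm 1 are bounded below by a constant $t_*>0$. If $L\le(1-\beta)/2$, they are all equal to $1$.*

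**Proof.** By (1), for a $\sigma$-approximate direction $v$ and $t>0$,

$$\varphi\big(F(x+tv)-F(x)-\beta tJF(x)v\big)=t\,\varphi\big((1-\beta)JF(x)v+tF(v)\big)\le t\|v\|^2\Big(tL-\frac{1-\beta}2\Big).$$

Hence step 3 accepts every $t$ with $tL\le(1-\beta)/2$. □

We denote by $\mathbb S^m$ the space of symmetric $m\times m$ matrices with the trace inner product, and by $\mathbb S^m_+$ the self-dual cone of positive semidefinite matrices. The notation $a\lesssim b$ means $a\le cb$ for a positive constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 3. Convergence analysis: the polyhedral case

We first show that the classical behavior of Cauchy's method survives for polyhedral cones. Neither strong convexity nor s-compatibility is needed.

**Proposition 3.1.** *Let $K$ be polyhedral and let $F$ be a $K$-convex quadratic map. For every gauge, each sequence generated by Algorithm 1 is finite or converges R-linearly.*

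**Proof.** Let $w_1,\dots,w_N\in\widetilde C$ generate $K^*$. Write $f_i(x)=\langle w_i,F(x)\rangle=\frac12\|B_ix\|^2$ and $f=\min_if_i$. We claim that

$$\|v_x\|\asymp\sqrt{f(x)}.\tag{2}$$

The upper bound follows from $\|v_x\|\le\min_i\|\nabla f_i(x)\|$.

For $I\subset\{1,\dots,N\}$, let $P_I$ be the orthogonal projection onto $(\bigcap_{i\in I}\ker B_i)^\perp$. Choose $\Lambda$ such that $\|B_i\|\le\Lambda$ and $\|P_Ix\|\le\Lambda\max_{i\in I}\|B_ix\|$ for all $i$, all nonempty $I$ and all $x$. Given $x$ with $f(x)>0$, renumber so that the numbers $b_i=\|B_ix\|$ are nondecreasing. Put $d_j=P_{\{1,\dots,j\}}x/b_j$. Then $\|d_j\|\le\Lambda$, and

$$\langle\nabla f_i(x),d_j\rangle=b_i^2/b_j\quad(j\ge i),\qquad\langle\nabla f_i(x),d_j\rangle\ge-\Lambda^2b_i\quad(j<i).$$

Thus $d=\sum_j(1+\Lambda^2)^{j-1}d_j$ satisfies $\|d\|\lesssim1$ and $\langle\nabla f_i(x),d\rangle\ge b_i\ge b_1$ for all $i$. Since $\widetilde C$ is bounded away from $0$, each $w\in\widetilde C$ is a nonnegative combination of the $w_i$ whose coefficients have sum $\gtrsim1$. Hence $\|JF(x)^tw\|\gtrsim b_1$, which proves (2).

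By (1) and step 3, $f_i(x^{k+1})\le f_i(x^k)-\frac12\beta t_*(1-\sigma)\|v_{x^k}\|^2$ for every $i$. So $f(x^k)$ decreases geometrically, by (2). Choosing $w$ in (1) with $JF(x^k)^tw=-v_{x^k}$ gives $\|v^k\|\le2\|v_{x^k}\|$. Therefore $\|x^{k+1}-x^k\|\lesssim\sqrt{f(x^k)}$, and the result follows. □

## 4. Convergence analysis: a lower bound for every gauge

In this section $m\ge2$, $K=\mathbb S^m_+$, and $C$ is an arbitrary gauge. Put $n=2m-1$ and name the variables in two ways:

$$x=(x_1,\dots,x_n)=(z_1,y_1,z_2,y_2,\dots,y_{m-1},z_m).$$

Define the quadratic map $F_m:\mathbb R^n\to\mathbb S^m$ by

$$u^tF_m(x)u=\frac12u_1^2z_1^2+\frac12\sum_{i=1}^{m-1}\Big((u_{i+1}z_{i+1}-u_iy_i)^2+6u_i^2y_i^2\Big),\qquad u\in\mathbb R^m.\tag{3}$$

The matrix $F_m(x)$ is tridiagonal. Its diagonal entries are $\frac12(z_i^2+7y_i^2)$, where $y_m:=0$, and its off-diagonal entries are $-\frac12y_iz_{i+1}$. It is positive semidefinite, and its trace is at least $\frac12\|x\|^2$. So $F_m$ is $K$-convex, its level sets are compact, and $0$ is its only efficient point.

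We study the method on the open set

$$\Omega_\eta=\{x\in\mathbb R^n\mid 0<x_1<\eta,\ \ 0<x_{j+1}<x_j^5\ \text{ for }1\le j<n\}.$$

On this set, every admissible direction has its components determined up to constant factors.

**Lemma 4.1.** *There is $\eta\in(0,2/5]$, depending only on $m$ and $C$, with the following property. Let $x\in\Omega_\eta$, and let $v=-(\rho_1x_1,\dots,\rho_nx_n)$ be an s-compatible $\sigma$-approximate direction for $F_m$ at $x$. Then*

$$x_n^2\le\rho_1,\qquad\rho_n\le x_n,\tag{4}$$

$$5\le\frac{\rho_{j+1}}{\rho_j}\le\frac1{x_j^2}\quad(1\le j<n),\qquad\frac{\rho_{j+1}}{\rho_j}\ge\frac2{x_j}\quad(2\le j<n).\tag{5}$$

**Proof.** Implicit constants depend only on $m$ and $C$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly in $x$ and $v$.

Choose $\Lambda$ such that all matrices in $\widetilde C$ have trace in $[1/\Lambda,\Lambda]$. Every rank one matrix in $K$ has a positive multiple in $\widetilde C$, so (1) gives

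$$M:=-JF_m(x)v\succcurlyeq\frac{\|v\|^2}{2\Lambda}I.\tag{6}$$

Write $v=-JF_m(x)^tW$ with $W\in\widetilde C$. The rates $p_i=\rho_{2i-1}$ of $z_i$ and $q_i=\rho_{2i}$ of $y_i$ are

$$p_1=W_{11},\qquad p_{i+1}=W_{i+1,i+1}-W_{i,i+1}\frac{y_i}{z_{i+1}},\qquad q_i=7W_{ii}-W_{i,i+1}\frac{z_{i+1}}{y_i}.\tag{7}$$

Define $u\in\mathbb R^m$ by $u_m=1$ and $u_iy_i=u_{i+1}z_{i+1}$, and put $U_i=u_i^2$. Then $U_1\le\dots\le U_{m-1}=o(1)$, and

$$\frac{u_i}{u_1}=\frac{z_1}{z_i}\prod_{j<i}\frac{y_j}{z_j}\le\frac{z_1}{z_i}\qquad(1\le i\le m).\tag{8}$$

For $i<m$, (8) gives $U_iy_i\le U_1z_1^2z_i^3$. Also $U_1z_1\le U_i=U_{i+1}z_{i+1}^2/y_i^2\le U_{i+1}z_{i+1}y_i^3$. Hence

$$U_iy_i=o(U_1z_1),\qquad U_1z_1=o(U_{i+1}z_{i+1})\qquad(1\le i<m).\tag{9}$$

*Step 1: the norm of $v$.* Keep $u$ fixed and differentiate (3) at $x$. The gradient has component $U_1z_1$ along $z_1$, components $6U_iy_i$ along the $y_i$, and no others. By (9), its norm is at most $2U_1z_1$. Since $\|u\|\ge1$, (6) yields $\|v\|^2/(2\Lambda)\le u^tMu\le2U_1z_1\|v\|$. Therefore

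$$\|v\|\le4\Lambda U_1z_1,\qquad W_{11}\le4\Lambda U_1,\qquad p_{i+1}=o(U_{i+1}),\tag{10}$$

where the last two estimates follow from the first, (7) and (9).

*Step 2: the diagonal of $W$.* Put $r_i=W_{ii}/U_i$, and suppose that $r_{i+1}\ge1/(2m\Lambda)$. By (7) and (10),

$$W_{i,i+1}\,y_i/z_{i+1}=(1+o(1))W_{i+1,i+1}.$$

Combining this with $W_{i,i+1}^2\le W_{ii}W_{i+1,i+1}$, we obtain

$$r_i\ge(1-o(1))\,r_{i+1},\qquad0<W_{i,i+1}\,z_{i+1}/y_i\le2W_{ii}.\tag{11}$$

Some index $j$ has $W_{jj}\ge1/(m\Lambda)$, and then $r_j\ge1/(m\Lambda U_j)\ge1/(m\Lambda)$. For small $\eta$ we may apply (11) successively to $i=j-1,\dots,1$, and we get $r_1\ge r_j/2$. Since $r_1\le4\Lambda$, it follows that $U_j\ge1/(8m\Lambda^2)$. This forces $j=m$. Thus (11) holds for all $i<m$, and $r_i\asymp1$ for all $i$. Put $\Gamma=U_1^2z_1^2$. From (7), (10), (11) and $\|v\|\ge p_1z_1$ we conclude that

$$p_1\asymp U_1,\qquad q_i\asymp U_i,\qquad5\le q_1/p_1\le7,\qquad\|v\|^2\asymp\Gamma.\tag{12}$$

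*Step 3: the rates $p_i$.* Put $P_i=U_ip_iz_i^2$ and $Q_i=U_iq_iy_i^2$, with $Q_m=0$. The definitions of $M$ and $u$ give

$$u_i^2M_{ii}=P_i+7Q_i,\qquad u_iu_{i+1}M_{i,i+1}=-\tfrac12(Q_i+P_{i+1}).$$

By (9) and (12), $0\le Q_i=o(\Gamma)$ and $P_1\asymp\Gamma$. By (6) and (12), $P_m=M_{mm}\gtrsim\Gamma$. The $2\times2$ principal minors of $M$ are nonnegative, so

$$\tfrac14(Q_i+P_{i+1})^2\le(P_i+7Q_i)(P_{i+1}+7Q_{i+1}).$$

If $P_{i+1}\gtrsim\Gamma$, the last factor is at most $2P_{i+1}$, and hence $P_i\ge P_{i+1}/8-7Q_i\ge P_{i+1}/9$. Descending induction gives $\Gamma\lesssim P_m\lesssim P_i\lesssim P_1\lesssim\Gamma$. So $p_i\asymp\Gamma/(U_iz_i^2)$. Together with $q_i\asymp U_i$ and $U_iy_i^2=U_{i+1}z_{i+1}^2$, this shows that all $\rho_j$ are positive and

$$\rho_j\rho_{j+1}x_j^2\asymp\Gamma\quad(1\le j<n),\qquad\rho_nx_n^2\asymp\Gamma.\tag{13}$$

*Step 4: conclusion.* By (8), $\rho_1\asymp U_1\ge x_n^2/z_1^2$. By (13), $\rho_n\lesssim U_{m-1}^2/z_m^2=z_m^2/y_{m-1}^4\le x_ny_{m-1}$. This proves (4) for small $\eta$.

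Let $R_j=\rho_{j+1}/\rho_j$. Then $R_1\in[5,7]$, and (13) gives $R_jR_{j-1}\asymp x_{j-1}^2/x_j^2$. If $1\le R_{j-1}\le x_{j-1}^{-2}$, then

$$\frac1{x_{j-1}x_j}\le\frac{x_{j-1}^4}{x_j^2}\lesssim R_j\lesssim\frac{x_{j-1}^2}{x_j^2}.$$

For small $\eta$ this implies $5\le2/x_j\le R_j\le x_j^{-2}$, and (5) follows by induction. □

We write $\log^{[r]}$ for the $r$-fold iterate of the logarithm.

**Theorem 4.2.** *Let $m\ge2$, let $C$ be any gauge for $\mathbb S^m_+$, and let $\eta$ be as in Lemma 4.1. Apply Algorithm 1 to $F_m$ with any $\beta$ and $\sigma$, any $x^0\in\Omega_\eta$, and s-compatible directions. Then the sequence is infinite, $x^k\to0$, and*

$$\|x^k\|\ge\frac1{\log^{[2m-3]}k}\qquad\text{for all sufficiently large }k.$$

**Proof.** Lemma 4.1, applied to $v_x$, shows that $\Omega_\eta$ contains no $K$-critical point. An iteration from $x\in\Omega_\eta$ with stepsize $t$ replaces $x_j$ by $x_j(1-t\rho_j)$. By (4) and (5), $0<t\rho_j<1/2$ and

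$$1-t\rho_{j+1}\le1-5t\rho_j\le(1-t\rho_j)^5.$$

So the sequence is infinite and stays in $\Omega_\eta$, and all its coordinates decrease.

Note that $\lim_kx_j^k>0$ if and only if $\sum_kt_k\rho_j^k<\infty$. By the upper bound in (5), this property passes from $j$ to $j+1$. If it held for $j=1$, then $x_n^k$ would be bounded away from zero. So would $t_k\rho_1^k\ge t_*(x_n^k)^2$, which contradicts summability. Hence $x_1^k\to0$, and so $x^k\to0$.

In one iteration, $1/x_j$ increases by at most $2t\rho_j/x_j$. For $j=n$ this is at most $2$, by (4). For $2\le j<n$ it is at most $t\rho_{j+1}$, by (5), and therefore at most the increase of $\log(1/x_{j+1})$. Summing over the iterations,

$$\frac1{x_n^k}\le\frac1{x_n^0}+2k,\qquad\frac1{x_j^k}\le\frac1{x_j^0}+\log\frac1{x_{j+1}^k}\quad(2\le j<n).$$

Thus $1/x_2^k\le2\log^{[n-2]}k$ for large $k$. Since $\|x^k\|\ge x_1^k>(x_2^k)^{1/5}$ and $n-2=2m-3$, the proof is complete. □

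**Remark 1.** The cone $\mathbb S^2_+$ is isomorphic to the circular cone in $\mathbb R^3$. So a logarithmic lower bound already occurs for a quadratic map from $\mathbb R^3$ to $\mathbb R^3$. If $\dim E\le2$, every cone is polyhedral and Proposition 3.1 applies.

## 5. Convergence analysis: a quadratic map with no rate

Now let $K=\mathbb S^3_+$, with the *standard gauge* $C=\{ww^t\mid\|w\|=1\}$. Then $\widetilde C$ consists of the positive semidefinite matrices of trace one, and $\varphi$ is the largest eigenvalue.

Write $x=(s,\xi,z)\in\mathbb R\times\mathbb R^4\times\mathbb R$ and $\xi=(y,h)\in\mathbb R^2\times\mathbb R^2$. Put

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad D=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad S=\begin{pmatrix}7I&D\\D&7I\end{pmatrix},\quad B=\begin{pmatrix}4R&D\\D&0\end{pmatrix}.$$

Define the quadratic map $F:\mathbb R^6\to\mathbb S^3$ by requiring that, for $w=(u,\nu)\in\mathbb R^2\times\mathbb R$,

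$$w^tF(x)w=\tfrac12\|u\|^2\big(s^2+\langle\xi,S\xi\rangle\big)+4\langle u,y\rangle\langle Ru,y\rangle+\tfrac12\big(\nu z-\langle u,y\rangle\big)^2.\tag{14}$$

We have $5I\preccurlyeq S\preccurlyeq9I$ and $|\langle u,y\rangle\langle Ru,y\rangle|\le\frac12\|u\|^2\|y\|^2$. So $F(x)\in K$ for all $x$. Moreover,

$$\operatorname{tr}F(x)=s^2+\langle\xi,S\xi\rangle+\tfrac12\|y\|^2+\tfrac12z^2\in\big[\tfrac12\|x\|^2,\,10\|x\|^2\big].\tag{15}$$

Thus $F$ is $K$-convex, its level sets are compact, and $0$ is its only efficient point.

Fix $\beta\in(0,1)$ and $0<\varepsilon\le(1-\beta)/20$. We apply Algorithm 1 with $\sigma=0$ to $\varepsilon F$. By (15) and Lemma 2.1, all stepsizes equal $1$. The iteration is therefore the continuous map

$$x\mapsto x^+=x+\varepsilon v_x,$$

where $v_x$ denotes the $K$-steepest descent direction for $F$.

For $s>0$ we use the coordinates

$$\zeta=\xi/s,\qquad\chi=z/s,\qquad d=\|y\|/s=\operatorname{dist}(\zeta,\Sigma),\quad\text{where }\Sigma=\{0\}\times\mathbb R^2\subset\mathbb R^4.$$

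We will show that $\zeta$ follows an orbit of a vector field with two incommensurable frequencies. The iterates converge to $0$ if and only if this orbit avoids $\Sigma$. Orbits that meet $\Sigma$ turn out to be dense in an open set, and this is incompatible with a rate along the remaining ones.

The characteristic polynomial of $B$ is $t^4+11t^2+4$. Its roots are $\pm i\omega_1,\pm i\omega_2$, where $\omega_1/\omega_2=(11+\sqrt{105})/4$ is irrational. In particular, $B$ is skew-adjoint for some inner product, whose norm we denote by $\|\cdot\|_*$. For small $\eta>0$, put

$$V=\{\zeta\in\mathbb R^4\mid\|\zeta\|_*<\eta\},\qquad\Omega=\{x\mid s>0,\ \zeta\in V,\ 0<\chi<d^4\}.$$

In the rest of this section, implicit constants may depend on $\varepsilon$, but not on $\eta$ or $x$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly on $\Omega$. Note that $d=o(1)$.

**Lemma 5.1.** *There is a smooth, compactly supported vector field $X$ on $\mathbb R^4$, analytic near $0$, with $X(0)=0$ and $JX(0)=-(6I+B)$, such that the following holds for all small $\eta$. If $x\in\Omega$, then $x^+\in\Omega$ and*

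$$s^+=\frac s{1+\delta},\qquad\zeta^+=\zeta+\delta X(\zeta)+O\big(\delta\sqrt\chi\,\|\zeta\|\big),\qquad\chi^+=(1-\gamma)\chi,\tag{16}$$

*where $\delta\asymp\chi^2/d^2$ and $\gamma\asymp\delta/d^2$.*

**Proof.** *Step 1: an optimality criterion.* Let $g(w)=JF(x)^t(ww^t)$ be the gradient of (14) with respect to $x$, and let $N(w)=\|g(w)\|^2/\|w\|^4$. Suppose that $w\ne0$ is a critical point of $N$. Put

$$v=-g(w)/\|w\|^2,\qquad M=-JF(x)v.$$

The gradient of $\|g(w)\|^2$ with respect to $w$ is $4\|w\|^2Mw$, so criticality means that $Mw=\|v\|^2w$. Suppose in addition that

$$M\succcurlyeq\|v\|^2I.\tag{17}$$

Then $\langle JF(x)^tW,-v\rangle=\langle W,M\rangle\ge\|v\|^2$ for all $W\in\widetilde C$. Since $-v$ belongs to $JF(x)^t\widetilde C$, it is the element of least norm of that set. Hence $v=v_x$.

*Step 2: a critical point of $N$.* The function $N$ is homogeneous of degree zero, so we may take $w=(u,1)$. For $r\ne0$, the formula

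$$u=\frac{rz}{\|y\|^2}\,(y+\kappa Ry)$$

defines local coordinates $(\kappa,r)$ for $u$. Put

$$\lambda=\frac{z^2}{\|y\|^2}=\frac{\chi^2}{d^2},\qquad\mu=\frac{zs}{\|y\|^2}=\frac\chi{d^2},\qquad r=1-\mu\rho,\qquad a=r^2(1+\kappa^2).$$

On $\Omega$ we have $0<\lambda\le\mu\le\sqrt\chi\le d^2$. Also $\|u\|^2=\lambda a$, $\langle u,y\rangle=rz$ and $\langle Ru,y\rangle=-\kappa rz$. Differentiating (14) with respect to $(s,\xi,z)$, with $w$ fixed, and then substituting these values, we find

$$g(w)=\lambda s\,\big(a,\ aA(\kappa,r)\zeta,\ \rho\big).\tag{18}$$

Here $A(\kappa,r)$ is obtained from $S$ by adding to its upper left $2\times2$ block the matrix

$$\frac1{1+\kappa^2}\Big(4(1-\kappa^2)R-8\kappa I-\frac{1-r}r(I+\kappa R)\Big).$$

Thus $A$ is analytic near $(0,1)$, and $A(0,1)=7I+B$. By (18),

$$\frac{N(w)}{\lambda^2s^2}=\frac{a^2\big(1+\|A(\kappa,r)\zeta\|^2\big)+\rho^2}{(1+\lambda a)^2}.\tag{19}$$

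Regard the right-hand side as a function of $(\kappa,\rho)$ and of independent parameters $(\zeta,\lambda,\mu)$. It is analytic near the origin. When the parameters vanish it equals $(1+\kappa^2)^2+\rho^2$, which has a nondegenerate critical point at $(0,0)$. The implicit function theorem gives a critical point $(\kappa,\rho)$ that depends analytically on $(\zeta,\lambda,\mu)$ and vanishes at the origin. For $\mu=0$, the derivative of (19) in $\rho$ is $2\rho/(1+\lambda a)^2$. So $\rho=0$ when $\mu=0$, and hence $\rho=O(\mu)$.

For $x\in\Omega$ we have obtained a critical point $w$ of $N$. The associated direction is

$$v=-\big(\theta s,\ \theta A(\kappa,r)\xi,\ pz\big),\qquad\theta=\frac{\lambda a}{1+\lambda a}\asymp\lambda,\qquad p=\frac{\mu\rho}{1+\lambda a}=O(\mu^2).\tag{20}$$

*Step 3: verification of (17).* The upper left $2\times2$ block of $F(x)$ is $\frac12s^2I$ plus a quadratic function of $\xi$. So the corresponding block of $M$ is $\theta s^2(I+O(\|\zeta\|^2))$. By (19), $\|v\|^2=N(w)\asymp\lambda^2s^2=o(\theta s^2)$. Hence $M-\|v\|^2I$ is positive definite on the plane $\nu=0$. It annihilates $w$, which lies outside this plane, so it is positive semidefinite. This proves (17), and $v=v_x$.

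The last diagonal entry in (17) gives $pz^2\ge\|v\|^2\asymp\lambda^2s^2=\mu^2z^2$. Together with (20), this shows that $p\asymp\mu^2=\lambda/d^2$.

*Step 4: the iteration.* Near $0$ define

$$X(\zeta)=\zeta-A\big(\kappa(\zeta,0,0),1\big)\zeta,$$

and extend $X$ to $\mathbb R^4$ with a fixed smooth cutoff. Then $JX(0)=-(6I+B)$. Put $\delta=\varepsilon\theta/(1-\varepsilon\theta)\asymp\lambda$. By (20),

$$s^+=s/(1+\delta),\qquad\zeta^+=\zeta+\delta\big(\zeta-A(\kappa,r)\zeta\big),\qquad\chi^+=(1-\varepsilon p)(1+\delta)\chi.$$

We have $A(\kappa,r)-A(\kappa(\zeta,0,0),1)=O(\lambda+\mu)=O(\sqrt\chi)$. Moreover, $\varepsilon p\asymp\delta/d^2$ and $d=o(1)$. This proves (16) with the stated orders of $\delta$ and $\gamma$. Both are $o(1)$, because $\chi<d^4$.

It remains to check that $x^+\in\Omega$. Since $B$ is skew-adjoint, $\|\zeta^+\|_*^2=(1-12\delta+o(\delta))\|\zeta\|_*^2$, so $\zeta^+\in V$. Also $d^+\ge d(1-O(\delta/d))$ and $\delta/d=o(\gamma)$. Therefore $(d^+)^4\ge(1-\gamma)d^4>\chi^+>0$. □

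Since $\delta>0$, no point of $\Omega$ is $K$-critical, and every run starting in $\Omega$ is infinite. Let $\psi_\tau$ be the flow of $X$, and define

$$Z=\{\zeta\in\mathbb R^4\mid\psi_\tau(\zeta)\in\Sigma\text{ for some }\tau\ge0\}.$$

We will use Poincaré's linearization theorem [1, Chapter 5] in the following form. Let a real analytic vector field vanish at $0$, and let the eigenvalues $\lambda_j$ of its linear part have negative real parts. Suppose there is no relation $\lambda_i=\sum_jm_j\lambda_j$ with integers $m_j\ge0$ and $\sum_jm_j\ge2$. Then the field is conjugate near $0$ to its linear part, by an analytic diffeomorphism tangent to the identity.

**Lemma 5.2.** *The set $Z$ is meager in $\mathbb R^4$. It is dense in some nonempty open subset of $V\setminus\Sigma$.*

**Proof.** The set $Z$ is the image of the three-dimensional set $[0,\infty)\times\Sigma$ under the smooth map $(\tau,\zeta)\mapsto\psi_{-\tau}(\zeta)$. So it is a countable union of compact null sets, and hence meager.

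Since $\omega_1/\omega_2$ is irrational, the closure $G$ of $\{e^{\tau B}\mid\tau\in\mathbb R\}$ is a two-dimensional torus. Each element of $G$ is a limit of $e^{\tau_lB}$ along some sequence $\tau_l\to+\infty$. The tangent space of $G$ at $I$ is spanned by $B$ and $B^3$.

Take $\bar\zeta=(0,0,1,1)\in\Sigma$. The first two coordinates of $B\bar\zeta$ and $B^3\bar\zeta$ are $(1,2)$ and $(-15,-24)$, which are linearly independent. Hence the map $G\times\Sigma\to\mathbb R^4$, $(T,\zeta)\mapsto T\zeta$, is a submersion at $(I,\bar\zeta)$. So the cone $G\Sigma$ has nonempty interior.

All eigenvalues of $JX(0)$ have real part $-6$, so Poincaré's theorem applies. It gives a diffeomorphism $H$ from a neighborhood of $0$ in $V$ onto an open $\|\cdot\|_*$-ball $V'$ centered at $0$, with $H(0)=0$, $JH(0)=I$ and

$$H\circ\psi_\tau=e^{-\tau(6I+B)}H\qquad(\tau\ge0).$$

Let $T\zeta\in V'$ with $T\in G$ and $\zeta\in\Sigma$. Choose $\tau_l\to+\infty$ with $e^{\tau_lB}\to T$. Then

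$$b_l:=e^{\tau_l(6I+B)}H(e^{-6\tau_l}\zeta)\longrightarrow T\zeta.$$

For large $l$ we have $b_l\in V'$ and $\psi_{\tau_l}(H^{-1}(b_l))=e^{-6\tau_l}\zeta\in\Sigma$. So $H^{-1}(b_l)\in Z$. It follows that $Z$ is dense in the nonempty open set $H^{-1}(V'\cap\operatorname{int}(G\Sigma))\setminus\Sigma$. □

The next lemma attaches to each run of the algorithm an exact orbit of $X$, which decides whether the run converges to $0$.

**Lemma 5.3.** *For small $\eta$ there is a continuous map $\Phi:\Omega\to\mathbb R^4$ such that:*

1. *$\|\Phi(x)-\zeta\|\lesssim\sqrt\chi$ for all $x\in\Omega$;*
2. *the sequence starting at $x^0\in\Omega$ converges to $0$ if and only if $\Phi(x^0)\notin Z$.*

**Proof.** A subscript $k$ will indicate evaluation at $x^k$. Put $\tau_k=\sum_{l<k}\delta_l$ and $\tau_\infty=\lim_k\tau_k$. Since $\zeta_k$ and $\chi_k$ are bounded, (16) shows that $x^k\to0$ if and only if $\tau_\infty=\infty$.

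Let $\ell$ be a Lipschitz constant of $X$, so that $\psi_\tau$ has Lipschitz constant $e^{\ell|\tau|}$. Define

$$\Phi_k=\psi_{-\tau_k}(\zeta_k),\qquad E_k=e^{\ell\tau_k}\sqrt{\chi_k}.$$

Both are continuous functions of $x^0$. For small $\eta$ we have $\delta_k\le1$ and $\gamma_k\ge2(\ell+1)\delta_k$. Hence

$$E_{k+1}\le e^{-\delta_k}E_k,\qquad\text{and so}\qquad\delta_kE_k\le2(E_k-E_{k+1}).\tag{21}$$

Since $\delta_k\lesssim\sqrt{\chi_k}$, (16) gives $\|\zeta_{k+1}-\psi_{\delta_k}(\zeta_k)\|\lesssim\delta_k\sqrt{\chi_k}$. Applying $\psi_{-\tau_{k+1}}$, we get

$$\|\Phi_{k+1}-\Phi_k\|\lesssim\delta_kE_k\lesssim E_k-E_{k+1}.$$

So $\Phi_k$ converges to a limit $\Phi(x^0)$, and

$$\|\Phi(x^0)-\Phi_k\|\lesssim E_k.\tag{22}$$

The case $k=0$ is item 1. By construction, $\Phi(x^k)=\psi_{\tau_k}(\Phi(x^0))$. Item 1 at $x^k$ and the boundedness of $X$ therefore give

$$\|\psi_\tau(\Phi(x^0))-\zeta_k\|\lesssim\sqrt{\chi_k}+\delta_k\lesssim d_k^2\qquad(\tau_k\le\tau\le\tau_{k+1}).\tag{23}$$

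Suppose that $\tau_\infty=\infty$. For small $\eta$, the left-hand side of (23) is less than $d_k=\operatorname{dist}(\zeta_k,\Sigma)$. So the forward orbit of $\Phi(x^0)$ never meets $\Sigma$, that is, $\Phi(x^0)\notin Z$. Also $E_k\to0$, by (21).

Suppose that $\tau_\infty<\infty$. By (16), $\zeta_k$ converges, and so does $d_k$. If $\lim d_k>0$, then $\sum\gamma_k<\infty$, so $\chi_k$ is bounded away from zero. Then so is $\delta_k\asymp\chi_k^2/d_k^2$, which contradicts $\tau_\infty<\infty$. Hence $d_k\to0$, and (23) gives $\psi_{\tau_\infty}(\Phi(x^0))\in\Sigma$. Thus $\Phi(x^0)\in Z$. Again $E_k\to0$, because $\chi_k<d_k^4$.

This proves item 2, and shows that $E_k\to0$ pointwise on $\Omega$. Given a point of $\Omega$, choose $k$ for which $E_k$ is as small as desired at that point, and hence near it. By (22), $\Phi$ is uniformly close on that neighborhood to the continuous map $\Phi_k$. So $\Phi$ is continuous. □

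We can now prove our main result.

**Theorem 5.4.** *Let $F$ be given by (14), and let $\beta\in(0,1)$ and $0<\varepsilon\le(1-\beta)/20$. Apply Algorithm 1 to $\varepsilon F$ with the standard gauge and exact directions. For every sequence of positive numbers $e_k\to0$ there is a starting point $x^0\in\mathbb R^6$ for which the generated sequence is infinite,*

$$x^k\to0,\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\|x^k\|}{e_k}=\infty.$$

*In particular, the single map $F/40$ has this property for all $\beta\le1/2$.*

**Proof.** By Lemma 5.2 there is a closed Euclidean ball $\mathcal B_2\subset V\setminus\Sigma$, of radius $2\varrho>0$, in which $Z$ is dense. Let $\mathcal B_1$ be the concentric open ball of radius $\varrho$. For small $\chi_0>0$, the compact set

$$Q=\{(1,\zeta,\chi_0)\mid\zeta\in\mathcal B_2\}$$

lies in $\Omega$, and Lemma 5.3 gives $\|\Phi(1,\zeta,\chi_0)-\zeta\|\le\varrho$ on $\mathcal B_2$. For $b\in\mathcal B_1$, the continuous map $\zeta\mapsto b+\zeta-\Phi(1,\zeta,\chi_0)$ sends $\mathcal B_2$ into itself. By Brouwer's theorem it has a fixed point. Therefore $\mathcal B_1\subset\Phi(Q)$.

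For $j\in\mathbb N$, let

$$Q_j=\{x^0\in Q\mid\|x^k\|\le je_k\text{ for all }k\}.$$

Each iterate is a continuous function of $x^0$, so $Q_j$ and $\Phi(Q_j)$ are compact. Sequences starting in $Q_j$ converge to $0$, so $\Phi(Q_j)\cap Z=\emptyset$ by Lemma 5.3. As $Z$ is dense in $\mathcal B_1$, the set $\Phi(Q_j)\cap\mathcal B_1$ is nowhere dense.

Since $Z$ is meager, Baire's theorem provides a point

$$b\in\mathcal B_1\setminus\Big(Z\cup\bigcup_j\Phi(Q_j)\Big).$$

Choose $x^0\in Q$ with $\Phi(x^0)=b$. Since $b\notin Z$, we have $x^k\to0$. Since $x^0$ belongs to no $Q_j$, the ratios $\|x^k\|/e_k$ are unbounded. □

**Remark 2.** The theorem extends to $\mathbb S^m_+$ for every $m>3$. It suffices to append to $F(x)$ the diagonal block $(\operatorname{tr}F(x))I_{m-3}$. This never decreases $\varphi(JF(x)v)$, and it leaves that quantity unchanged when it is nonpositive. So $v_x$ is unchanged. By (15), the stepsizes are still equal to $1$.

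## 6. Final remarks

In both examples the trace of the objective is comparable to $\|x\|^2$. So the lower bounds apply, after squaring, to the distance from the objective values to the unique minimal value. They do not conflict with the $O(1/k)$ estimates of [3,13], which measure weak efficiency. In each example the hyperplane where the last variable vanishes consists of weakly efficient points, and the iterates are much closer to this hyperplane than to their own limit.

Section 5 of [9] gives a problem on which badly chosen weights lead to an unbounded scalar problem, while the $K$-steepest descent method succeeds. Our examples show that the comparison can also go the other way. For every weight $W\in\operatorname{int}(K^*)$, the scalarized objective is a positive definite quadratic form, and Cauchy's method converges linearly to the efficient point. By Theorem 4.2, no fixed gauge gives the vector method even a polynomial rate on $F_m$.

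Theorem 5.4 is restricted to the standard gauge and exact directions. Its conclusion concerns a subsequence of the iterates, and its starting point depends on $\{e_k\}$. We do not know whether an analogous result holds for every gauge. We also leave open the case $K=\mathbb S^2_+$. There, Theorem 4.2 gives a logarithmic lower bound, and it may be that the exact method converges at least as fast as a negative power of $\log k$ on every $K$-convex quadratic map.
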